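# FOLD: Spectrally Bounded Random Trees with Exact Marginals for Approximate Cholesky on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Cholesky factorization replaces the clique created by each elimination with a sparse random graph of the same mean. Chaitanya, Musco and Gionis showed that a spanning tree with leverage-score marginals minimizes the largest normalized contribution of a single edge. They also showed that their CAST-$\rho$ update, with fewer than $\rho d$ edges on $d$ vertices, has normalized second moment at most $1/\rho$. Neither statement gives a dimension-free bound on a whole sample, and for CAST no such bound holds.

We show that the single-edge optimum can be kept while every sample is bounded. For every connected Laplacian $K$, there is a distribution on spanning trees whose marginals are exactly the leverage scores and in which every reweighted tree satisfies $\widehat K\preceq 40K$. The best bound we know of with exact marginals was $O(\log d/\log\log d)$. For Schur cliques we introduce FOLD, an $O(d)$-time sampler with these marginals and constant $2+\sqrt2$. A second weighting of the same tree gives the constant $2$, which is optimal among all unbiased tree estimators.

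With the edge budget of CAST-$\rho$ and $O(\rho d)$ time, we reduce the second moment to $1/\max\{\rho,2\rho-4\}$ and prove a worst-case lower bound of $1/(2\rho)$ for all unbiased updates. Another $O(\rho d)$-time unbiased update has spectral error at most $(4+o(1))/\sqrt\rho$ in every sample.

## 1 Introduction

Laplacian systems in graph learning and network optimization are often solved with a preconditioner built by randomized elimination [11, 15]. Removing a vertex whose $d$ incident edges have weights $a_1,\dots,a_d$, with sum $a$, produces the Schur clique

$$K=\sum_{i<j}\frac{a_ia_j}{a}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$

The solver inserts a sparse random Laplacian $\widehat K$ with mean $K$ in its place.

Chaitanya, Musco and Gionis [8] study how to choose $\widehat K$. Suppose it is one spanning tree, and an edge of weight $w_e$, included with probability $p_e$, receives weight $w_e/p_e$. Measured against $K$, that edge has size $\tau_e/p_e$, where $\tau_e$ is its leverage score. Their minimax theorem [8, Theorem 4.5] holds for any connected Laplacian. It says that $\max_e\tau_e/p_e\ge1$, with equality exactly when $p=\tau$. Their sampler CAST attains equality with a weighted random spanning tree. Its extension CAST-$\rho$ uses at most $\rho d-1$ edges, and its normalized error has second moment at most $1/\rho$ [8, Theorem 4.8].

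The minimax theorem fixes the marginals and leaves the joint law of the edges open. The size of the whole update depends on that joint law. On a uniform clique, a typical CAST tree exceeds $K$ by a factor $\Omega(\log d/\log\log d)$ in some direction.

**Question 1.1.** *Can a tree distribution have the optimal marginals and also satisfy $\widehat K\preceq CK$ in every outcome, for a universal constant $C$? With $\rho d$ edges, how small can the error of an unbiased update be?*

We answer the first part affirmatively for all graphs, and the second part asymptotically for Schur cliques. Our contributions are as follows.

1. **Bounded trees with prescribed marginals.** For any connected Laplacian and any feasible positive marginals $p$, some tree distribution with exactly these marginals satisfies $\widehat K\preceq 40\,(\max_e\tau_e/p_e)\,K$ in every outcome (Theorem 4.1). Thus the single-edge risk of [8] determines the best attainable bound on the whole update, up to a constant.

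2. **A linear-time tree with the optimal constant.** For Schur cliques, one random reflection of a circle produces a spanning tree with leverage-score marginals. The weights of [8] give $\widehat K\preceq(2+\sqrt2)K$. Overlap weights give $\widehat K\preceq2K$, and no unbiased tree estimator has a smaller universal constant (Theorem 4.2).

3. **Optimal error for larger budgets.** The minimax second moment over all unbiased updates is $1/(2\rho)+O(\rho^{-2})$, and this value is attained in $O(\rho d)$ time (Theorem 4.4). In the same time, one can instead make the spectral error $O(\rho^{-1/2})$ in every outcome (Theorem 4.5).

**Closest earlier work.** The base CAST sampler was found independently by Baumann, Kyng and Zöcklein [5]. With exact marginals, the weighted random spanning tree gives a factor $O(\log d)$ with high probability, and this is tight for that distribution [16]. Randomized pipage rounding gives $O(\log d/\log\log d)$ [12]. Kadison–Singer methods give a *single* tree with a constant factor [2, 12, 21]. Theorem 4.1 shows that such trees can be mixed to reproduce the marginals exactly.

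## 2 Preliminaries and Problem Setting

**Local Laplacians.** Let $K=\sum_{e\in E}w_e\mathbf b_e\mathbf b_e^\top$ be the Laplacian of a connected graph on $d\ge2$ vertices. Write $K^+$ for its pseudoinverse, $\Pi$ for the projection onto $\mathbf 1^\perp$, and $\tau_e=w_e\mathbf b_e^\top K^+\mathbf b_e$. An *update* is a random Laplacian $\widehat K$ with nonnegative edge weights. It is *unbiased* if $\mathbb E\widehat K=K$. Its normalized error is

$$Y=K^{+/2}(\widehat K-K)K^{+/2}.$$

Statements about every outcome ignore a null set of random choices.

**The one-tree problem.** For a multigraph $H$, let $P(H)$ be the convex hull of the indicator vectors of its maximal forests. If $H$ is connected, these are its spanning trees. A distribution $\mathcal D$ on spanning trees with positive marginals $p$ defines the unbiased *inverse-marginal estimator*

$$\widehat K(T)=\sum_{e\in T}\frac{w_e}{p_e}\mathbf b_e\mathbf b_e^\top .$$

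We compare the local risk of [8] with the risk of the whole update:

$$R_K(p)=\max_e\frac{\tau_e}{p_e},\qquad 
\Lambda_K(\mathcal D)=\max_{T\in\operatorname{supp}\mathcal D}\bigl\|K^{+/2}\widehat K(T)K^{+/2}\bigr\| .$$

Every edge occurs in some tree, so $\Lambda_K(\mathcal D)\ge R_K(p)\ge1$.

**Schur cliques and couplings.** Scaling $K$ and $\widehat K$ together does not change $Y$. For a Schur clique we therefore take $a=1$ and write $\pi_i=a_i$ and $D=\operatorname{diag}(\pi)$. We call the vertices *terminals*. With $\|x\|_\pi^2=\sum_i\pi_ix_i^2$,

$$K=D-\pi\pi^\top,\qquad x^\top Kx=\min_{t}\|x-t\mathbf 1\|_\pi^2,\qquad \tau_{ij}=\pi_i+\pi_j .$$

A *coupling* is a symmetric nonnegative matrix $W$ with $W\mathbf 1=\pi$. It defines the Laplacian $\widehat K=D-W$, whose edge weights are the off-diagonal entries of $W$. This update is unbiased if $\mathbb EW=\pi\pi^\top$.

**Lemma 2.1 (Diagonal normalization).** *For any update of a Schur clique, let $\widetilde Y=D^{-1/2}(\widehat K-K)D^{-1/2}$. Then $\|Y\|=\|\widetilde Y\|$ and $\|\mathbb EY^2\|=\|\mathbb E\widetilde Y^2\|$. If $\widehat K=D-W$ for a coupling $W$, then*

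$$\|Y\|=\max_x|x^\top Wx|\le1,\qquad \|\mathbb EY^2\|=\max_x\ \sum_j\frac{\mathbb E(Wx)_j^2}{\pi_j},$$

*where $x$ ranges over vectors with $\pi^\top x=0$ and $\|x\|_\pi=1$.*

*Proof.* See Appendix B.1.

## 3 FOLD: Schur Updates by Reflection

### 3.1 The FOLD tree

Place the terminals on a circle, giving each an arc whose length is its weight. Fold the circle along a random diameter and join terminals whose arcs overlap. Below, $|\cdot|$ denotes length.

**Algorithm 1: FOLD-Tree$(\pi)$**

1. Divide $\mathbb R/\mathbb Z$ into consecutive arcs $A_1,\dots,A_d$ with $|A_i|=\pi_i$.
2. Draw a uniform angle $\theta\in\mathbb R/\mathbb Z$.
3. Compute the nonzero overlaps $W_{ij}=|A_i\cap(\theta-A_j)|$.
4. Return the graph $T$ of pairs $i\ne j$ with $W_{ij}>0$.

We use two weightings of $T$. The *inverse-marginal weights* are $\pi_i\pi_j/(\pi_i+\pi_j)$, as in CAST. The *overlap weights* are $W_{ij}$.

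### 3.2 Larger budgets in $O(\rho d)$ time

Fix an integer $\rho\ge1$ and a budget of $\rho d-1$ edges. If $d\le2\rho$, the whole clique fits in the budget, and both samplers below return $K$. Assume from now on that $d>2\rho$.

**FOLD-$\rho$.** For $\rho\le4$, average $\rho$ independent FOLD trees with overlap weights. For $\rho\ge5$, set

$$N=2(\rho-1)d-2\lfloor d/2\rfloor-1,$$

an odd integer, and proceed as follows.

1. Cut the circle of Algorithm 1 into $N$ equal *cells*, with no cut at an endpoint of an arc.
2. Rescale each cell to length one and close it into a circle. Let $A_{s,i}$ be the part of cell $s$ belonging to terminal $i$.
3. Draw a uniform involution $\sigma$ of the cells with exactly one fixed point. Draw an independent uniform angle $\theta_s=\theta_{\sigma(s)}$ for each orbit.
4. Return $D-W$, where
$$W=\frac1N\sum_sZ_s,\qquad Z_s(i,j)=\bigl|A_{s,i}\cap(\theta_s-A_{\sigma(s),j})\bigr| .$$

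**ALIAS-$\rho$.** Let $q\equiv1\pmod4$ be the least prime with $n:=q(q^2-1)/2\ge d$. Let $r\ne q$ be the largest prime congruent to $1$ modulo $4$ with $4n(r+1)\le\rho d-1$. If there is no such $r$, return a FOLD tree with overlap weights. Otherwise:

1. Use an alias table to write $\pi=\frac1n\sum_{s\in\mathbb Z_n}\nu_s$, where each probability vector $\nu_s$ has at most two nonzero entries.
2. Build the $n\times n$ expander matrix $B$ of Fact A.4 for the primes $r,q$.
3. Draw a uniform $h\in\mathbb Z_n$ and return $D-W$, where
$$W=\frac{Z+Z^\top}2,\qquad Z=\frac1n\sum_{s,t}B_{s,t+h}\,\nu_s\nu_t^\top .$$

An initial uniform shuffle of the terminals makes the law of each sampler independent of the input order. All guarantees below hold for every order, so they survive this shuffle.

**Proposition 3.1 (Sampling cost).** *With unit-cost real arithmetic and uniform random numbers, FOLD-Tree takes $O(d)$ time. FOLD-$\rho$ and ALIAS-$\rho$ take $O(\rho d)$ time.*

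*Proof.* See Appendix B.2.

## 4 Local Theory of Bounded Updates

### 4.1 Bounded trees for every connected Laplacian

**Theorem 4.1 (Bounded trees with prescribed marginals).** *Let $K$ be a connected Laplacian with support graph $G$, and let $p\in P(G)$ be positive. There is a distribution $\mathcal D$ on spanning trees with marginals exactly $p$ such that*

$$R_K(p)\le\Lambda_K(\mathcal D)\le40\,R_K(p).$$

*In particular, taking $p=\tau$ gives an unbiased one-tree estimator that attains the minimax value $R_K=1$ and satisfies $\widehat K\preceq40K$ in every outcome.*

*Proof.* See Appendix B.3.

By duality, it suffices to find, for each linear objective, one bounded tree whose value is at least that of $p$. No approximation factor is allowed at this point. We optimize the objective with the marginals permitted to grow fourfold. On the resulting face of the tree polytope, it is enough to recover one quarter of a nonnegative Lagrangian term. A Kadison–Singer partition supplies a bounded forest that does so, and a second bounded forest completes it to a tree.

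### 4.2 The optimal constant for Schur cliques

**Theorem 4.2 (The FOLD tree).** *Let $K$ be a Schur clique.*

1. *Algorithm 1 returns a spanning tree, and $\mathbb P(\{i,j\}\in T)=\tau_{ij}$.*
2. *With inverse-marginal weights, the update is unbiased, has $R_K=1$, and satisfies $\widehat K\preceq(2+\sqrt2)K$ in every outcome.*
3. *With overlap weights, the update is unbiased and satisfies $\widehat K\preceq2K$ and $Y^2\preceq\Pi$ in every outcome.*
4. *If any unbiased update supported on forests satisfies $\widehat K\preceq CK$ in every outcome, then $C\ge2(1-\sum_i\pi_i^2)$.*

*Proof.* See Appendix B.4.

Part 4 allows arbitrary marginals and random weights, and its bound tends to $2$ whenever $\max_i\pi_i\to0$. Part 3 holds with the same constant as the bound $\mathbb EY^2\preceq\Pi$ of [8], but without the expectation.

### 4.3 Optimal error with $\rho d$ edges

The next proposition shows that a better analysis of CAST cannot give our bounds.

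**Proposition 4.3 (Limits of CAST).** *Fix $\rho$ and let $d\to\infty$.*

1. *On the uniform clique, CAST-$\rho$ has $\|Y\|\ge(1-o(1))\frac{\log d}{2\rho\log\log d}$ with probability $1-o(1)$.*
2. *There are Schur cliques on which every unbiased update that contains each edge $e$ with probability at most $\rho\tau_e$ has $\|\mathbb EY^2\|\ge1/\rho-o(1)$. This class includes CAST-$\rho$.*

*Proof.* See Appendix B.5.

Going below $1/\rho$ therefore requires different marginals.

**Theorem 4.4 (Minimax second moment).** *For every Schur clique and integer $\rho\ge1$, FOLD-$\rho$ is unbiased. Every outcome is connected, has at most $\rho d-1$ edges, and satisfies $Y^2\preceq\Pi$. Moreover,*

$$\mathbb EY^2\preceq\frac{1}{\max\{\rho,\,2\rho-4\}}\,\Pi .$$

*On the uniform clique, every unbiased update with at most $\rho d$ edges has*

$$\|\mathbb EY^2\|\ge\frac{d-1}{2\rho d}-\frac1d .$$

*Proof.* See Appendix B.6.

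For $\rho\ge3$, the minimax second moment over all Schur cliques thus lies between $1/(2\rho)$ and $1/(2\rho-4)$.

**Theorem 4.5 (Two-sided error in every outcome).** *ALIAS-$\rho$ is unbiased and has at most $\rho d-1$ edges. Every outcome satisfies*

$$(1-\varepsilon_\rho)K\preceq\widehat K\preceq(1+\varepsilon_\rho)K,$$

*where $\varepsilon_\rho\le1$ depends only on $\rho$, and $\varepsilon_\rho\le(4+o(1))/\sqrt\rho$ as $\rho\to\infty$.*

*Proof.* See Appendix B.7.

The order $\rho^{-1/2}$ is optimal, because a bound $\|Y\|\le\varepsilon$ implies $\|\mathbb EY^2\|\le\varepsilon^2$ and Theorem 4.4 applies.

**Scope of the guarantees.** As in [8], the results concern one replacement. We prove no bound for a complete factorization and report no experiments. Theorem 4.1 is an existence result, and we have not optimized its constant. The second-moment bound is strictly below $1/\rho$ for $\rho\ge5$. For smaller $\rho$, the gain is the bound on every outcome.

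## 5 Related Work

**Randomized elimination.** Kyng and Sachdeva [15] analyze independent clique samples, and Gao, Kyng and Spielman [11] use connected ones. Cohen et al. [9] give an unbiased, degree-preserving sampler for the bicliques arising in directed elimination. Our couplings use the same principle that fixed degrees bound the error. The use of one random angle is in the spirit of systematic sampling [20].

**Thin trees.** Our proof of Theorem 4.1 relies on the theorems of Marcus, Spielman and Srivastava [21] and of Anari and Oveis Gharan [2], and on maximum-entropy tree distributions [3]. Passing from linear objectives to a convex decomposition is the principle behind metarounding [7]. Linhares and Swamy [17] combine inflated constraints, Lagrange multipliers and rounding within a face for chain-constrained trees, and our first step follows that pattern. Kathuria [13] gives a recent treatment of spectrally thin trees. We are not aware of an earlier dimension-free bound for spanning trees with exact marginals.

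**Sparsifiers.** Batson, Spielman and Srivastava [4] obtain error about $2/\sqrt\rho$ on any graph in polynomial time. Their constant is better than that of Theorem 4.5, but their sparsifier is not unbiased. Recent discrepancy results give unbiased edge samples with spectral bounds in every outcome [1, 10]. The statements we know from those works impose no spanning-tree constraint. For product cliques, Kyng et al. [14] split vertices and apply Ramanujan graphs to obtain $O(d/\varepsilon^4)$ edges in time linear in that size. ALIAS-$\rho$ follows their use of expanders. The alias table lowers the size and time to $O(d/\varepsilon^2)$, and the random shift makes the result unbiased.

**Conclusion.** Leverage-score marginals are compatible with a constant bound on every sampled tree, in every graph. For Schur cliques, one reflection achieves this in linear time, and reflections between matched cells achieve the asymptotically optimal second moment. The best constant in Theorem 4.1 lies between $2$ and $40$ and remains open.

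## Appendix A: Background

**Fact A.1 ([21, Corollary 1.5]).** Suppose $\sum_iz_iz_i^\top\preceq I$ and $\|z_i\|^2\le\delta$. For every integer $k\ge1$, the indices can be partitioned into $k$ sets, each satisfying $\|\sum_{i\in S}z_iz_i^\top\|\le(k^{-1/2}+\delta^{1/2})^2$.

**Fact A.2 (main theorem of [2]).** Let $\mu$ be a homogeneous strongly Rayleigh distribution with all marginals at most $\delta_1$. Suppose $\sum_iz_iz_i^\top\preceq I$ and $\|z_i\|^2\le\delta_2$. Then some $S$ in the support of $\mu$ satisfies $\|\sum_{i\in S}z_iz_i^\top\|\le4\delta+2\delta^2$, where $\delta=\delta_1+\delta_2$.

Both results are published with $\sum_i z_iz_i^\top=I$. To obtain the forms above, complete the sum with short vectors. In Fact A.2, give the new indices marginal zero.

**Fact A.3 ([6, 19]).** In a multigraph with positive conductances, choose a maximal forest with probability proportional to the product of its conductances. This distribution is homogeneous and strongly Rayleigh, and its marginals are the leverage scores.

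**Fact A.4 ([18]).** Let $r,q$ be distinct primes congruent to $1$ modulo $4$, and let $n=q(q^2-1)/2$. There is an explicit $(r+1)$-regular Ramanujan Cayley multigraph that is either nonbipartite on $\mathrm{PSL}_2(q)$ or bipartite on $\mathrm{PGL}_2(q)$. Dividing its adjacency or biadjacency matrix, respectively, by $r+1$ gives an $n\times n$ doubly stochastic matrix $B$. It has at most $r+1$ nonzeros per row, and

$$\|B-\mathbf 1\mathbf 1^\top/n\|\le\frac{2\sqrt r}{r+1}.$$

**Fact A.5 ([23]).** For $n\ge d$, a probability vector on $d$ points can be written in $O(n)$ time as the average of $n$ probability vectors, each supported on at most two points.

We also need the maximum-entropy representation of [3], in a form that covers boundary points.

**Lemma A.6.** *Let $x\in P(H)$. There is a multigraph $H'$ on the same edge set, with positive conductances, such that:*

1. *The maximal forests of $H'$ are the vertices of the smallest face of $P(H)$ containing $x$.*
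2. *Its weighted random maximal forest has marginals $x$.*
3. *There are unit vectors $u_e$, for $x_e>0$, with $\sum_ex_eu_eu_e^\top\preceq I$. A set of them is linearly independent exactly when the corresponding edges form a forest of $H'$.*

*Proof.* The face is the set of maximizers of some linear objective. Let $\emptyset=E_0\subset E_1\subset\cdots$ be the upper level sets of that objective on the edges. By the greedy characterization of maximum-weight forests, the vertices of the face are the maximal forests of the disjoint union $H'$ of the minors $(H|E_i)/E_{i-1}$. This proves part 1, and $x$ lies in the relative interior of $P(H')$.

Consider
$$y\mapsto\log\sum_{F}\exp\Bigl(\sum_{e\in F}y_e\Bigr)-y^\top x,$$
where $F$ ranges over the maximal forests of $H'$. This function is constant in directions normal to $P(H')$. It is coercive on the subspace parallel to $P(H')$, since $x$ is relatively interior. It therefore has a minimizer $y$. The vanishing of its gradient is part 2, with conductances $\exp(y_e)$.

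Let $L$ be the resulting Laplacian, with incidence vectors $\mathbf b'_e$. Let $u_e$ be the unit vector along $L^{+/2}\mathbf b'_e$. By Fact A.3, $\sum_ex_eu_eu_e^\top=L^{+/2}LL^{+/2}\preceq I$. The vectors $u_e$ have the same independent sets as the incidence vectors. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 2.1

The matrix $M=D^{1/2}(I-\mathbf 1\pi^\top)$ satisfies $M^\top M=K$. Hence $U=MK^{+/2}$ maps $\mathbf 1^\perp$ isometrically onto $(D^{1/2}\mathbf 1)^\perp$. Since $(\widehat K-K)\mathbf 1=0$, we have $M^\top\widetilde YM=\widehat K-K$ and $\widetilde YD^{1/2}\mathbf 1=0$. It follows that $Y=U^\top\widetilde YU$ and $Y^2=U^\top\widetilde Y^2U$, which gives the two norm identities.

For a coupling and $\pi^\top x=0$, we have $\widetilde YD^{1/2}x=-D^{-1/2}Wx$. This gives both variational formulas. Finally,
$$|x^\top Wx|\le\sum_{i,j}W_{ij}\frac{x_i^2+x_j^2}{2}=\|x\|_\pi^2 .\qquad∎$$

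### B.2 Proof of Proposition 3.1

The endpoints of the arcs and of their reflections form two cyclically sorted lists. Merging them gives all overlaps in $O(d)$ time. In FOLD-$\rho$, the cells contain $N+d$ arcs in total. Drawing $\sigma$ and performing all merges therefore takes $O(N+d)$ time.

For ALIAS-$\rho$, we have $n=O(d)$ and $r\le\rho<d$. The primes are found by sieving. The generators in [18] come from the representations of $r$ as a sum of four squares, which can be listed in $O(r^{3/2})$ time. With a table of inverses modulo $q$ and an index table of size $O(q^3)$, each edge of the Cayley graph costs $O(1)$. Together with Fact A.5, the total is $O(nr)=O(\rho d)$. ∎

### B.3 Proof of Theorem 4.1

Put $R=R_K(p)\ge1$ and $v_e=\sqrt{w_e/(Rp_e)}\,K^{+/2}\mathbf b_e$. Then

$$\|v_e\|\le1,\qquad\sum_ep_ev_ev_e^\top=\Pi/R\preceq I .$$

For a multiset $S$ of edges, write $V(S)=\sum_{e\in S}v_ev_e^\top$ and $c(S)=\sum_{e\in S}c_e$. Since $K^{+/2}\widehat K(T)K^{+/2}=R\,V(T)$, we must show that $p$ is a convex combination of spanning trees with $V(T)\preceq40I$. By the separating hyperplane theorem, it suffices to find, for each $c\in\mathbb R^E$, a spanning tree $T$ with

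$$V(T)\preceq40I\qquad\text{and}\qquad c(T)\ge c^\top p. \tag{1}$$

**Step 1: Passing to a face.** Let $x$ maximize $c^\top x$ subject to $x\in P(G)$ and $x\le4p$. This program is feasible, since it contains $p$. Linear programming duality gives multipliers $\ell\ge0$ such that $x$ maximizes $c-\ell$ over all of $P(G)$, and $\ell^\top x=4\,\ell^\top p$.

Apply Lemma A.6 to $x$, obtaining a multigraph $H$ and unit vectors $u_e$. Every maximal forest $T$ of $H$ is a spanning tree of $G$ that maximizes $c-\ell$. Therefore

$$c(T)\ge(c-\ell)^\top p+\ell(T).$$

To prove (1), it is now enough to find a maximal forest $T$ of $H$ with $V(T)\preceq40I$ and $\ell(T)\ge\ell^\top x/4$. Note that $\sum_ex_ev_ev_e^\top\preceq4I$.

**Step 2: A bounded forest with enough multiplier weight.** Fix an integer $k$. For each $e$ with $x_e>0$, take $\lfloor5kx_e/8\rfloor$ copies of each of the two vectors

$$z_e^{\pm}=(\pm v_e/2,\ u_e).$$

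Their squared norms are at most $5/4$. In the sum of all their outer products, the off-diagonal blocks cancel. That sum is therefore at most

$$\frac{5k}4\operatorname{diag}\Bigl(\frac14\sum_ex_ev_ev_e^\top,\ \sum_ex_eu_eu_e^\top\Bigr)\preceq\frac{5k}4I .$$

Divide the vectors by $\sqrt{5k/4}$ and apply Fact A.1 with $\delta=1/k$. This partitions the copies into $k$ parts, and the unscaled outer products in each part sum to at most $\frac{5k}4\cdot\frac4k\,I=5I$.

Let $S$ be the part of largest $\ell$-weight, viewed as a multiset of edges. Averaging over the parts and reading off the two diagonal blocks gives

$$\ell(S)\ge\tfrac54\ell^\top x-O(1/k),\qquad V(S)\preceq20I,\qquad\sum_{e\in S}u_eu_e^\top\preceq5I .$$

Any $m$ members of $S$ have vectors $u_e$ spanning at least $m/5$ dimensions, because their outer products sum to a matrix of trace $m$ and norm at most $5$.

Scan $S$ in decreasing order of $\ell_e$, and keep an edge whenever $u_e$ is independent of the vectors already kept. The result is a forest $F$ of $H$. For every $t\ge0$, the number of its edges with $\ell_e>t$ is at least one fifth of the corresponding number in $S$. Integrating over $t$ gives $\ell(F)\ge\ell(S)/5$.

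There are finitely many forests. Letting $k\to\infty$, we obtain one with

$$\ell(F)\ge\ell^\top x/4,\qquad V(F)\preceq20I. \tag{2}$$

**Step 3: Completing the forest.** Draw a maximal forest of $H$ with marginals $x$. By the exchange property, some subset of it, disjoint from $F$, completes $F$ to a maximal forest. The marginals $x'$ of this random subset satisfy $x'\in P(H/F)$ and $x'\le x$.

By Lemma A.6, $x'$ is the marginal vector of a weighted random maximal forest in some multigraph, and all outcomes are maximal forests of $H/F$. In that multigraph, replace each edge with $x'_e>0$ by $\lceil kx'_e\rceil$ parallel copies that share its conductance equally. Each copy has marginal at most $1/k$, and the distribution is homogeneous and strongly Rayleigh by Fact A.3.

Assign the vector $v_e$ to each copy of $e$. Their outer products sum to at most $\lambda I$, where $\lambda=4k+|E|$. Apply Fact A.2 to the vectors $v_e/\sqrt\lambda$, with $\delta=1/k+1/\lambda$. It gives a maximal forest $F'$ of $H/F$ with

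$$\|V(F')\|\le\lambda(4\delta+2\delta^2)=20+O(1/k).$$

By finiteness again, some $F'$ has $V(F')\preceq20I$.

The set $T=F\cup F'$ is a maximal forest of $H$. By (2) and $\ell\ge0$, it satisfies $V(T)\preceq40I$ and $\ell(T)\ge\ell^\top x/4$. This proves (1).

For the last assertion of the theorem, $\tau$ is a positive point of $P(G)$ by Fact A.3. ∎

### B.4 Proof of Theorem 4.2

We discard the finitely many angles for which an endpoint is reflected onto an endpoint.

**Part 1.** For $i\ne j$, we have $W_{ij}>0$ exactly when $\theta$ lies in the interior of $A_i+A_j$. This is an arc of length $\pi_i+\pi_j\le1$, which gives the marginals. The expected number of edges is therefore $\sum_{i<j}(\pi_i+\pi_j)=d-1$.

The common endpoint of $A_i$ and $A_{i+1}$ is reflected into the interior of some $A_j$. Each of $i$ and $i+1$ is then equal or adjacent to $j$. Hence $T$ is connected and has at least $d-1$ edges. Since the mean is $d-1$, it is almost surely a tree.

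**Part 2.** Unbiasedness and $R_K=1$ follow from part 1. Write $h_{ij}=\pi_i\pi_j/(\pi_i+\pi_j)$.

For $i\neq j$, say that $i$ is *nested in* $j$ if $A_i\subseteq\theta-A_j$. In that case $\{i,j\}$ is the only edge at $i$. The terminal $j$ is not itself nested: it could only be nested in $i$, and $A_i=\theta-A_j$ has been excluded. The terminals nested in $j$ have total weight at most $\pi_j$.

Call an edge *crossing* if neither endpoint is nested in the other. If $\{i,j\}$ is crossing, then $\theta-A_j$ meets $A_i$ without being contained in it, so it contains an endpoint of $A_i$. Each terminal therefore has at most two crossing edges.

For a crossing edge, Cauchy–Schwarz gives
$$h_{ij}(x_i-x_j)^2\le\pi_ix_i^2+\pi_jx_j^2 .$$
If $i$ is nested in $j$, we use $h_{ij}\le\pi_i$ and $\frac1{2+\sqrt2}+\frac1{\sqrt2}=1$ to get
$$h_{ij}(x_i-x_j)^2\le\pi_i\bigl((2+\sqrt2)x_i^2+\sqrt2\,x_j^2\bigr).$$

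Sum these inequalities over $T$. A nested terminal $i$ receives the coefficient $(2+\sqrt2)\pi_i$. Any other terminal $j$ receives at most $2\pi_j+\sqrt2\,\pi_j$. Thus $x^\top\widehat Kx\le(2+\sqrt2)\|x\|_\pi^2$. The left side is unchanged when a constant is subtracted from $x$. Minimizing over that constant gives $\widehat K\preceq(2+\sqrt2)K$.

**Part 3.** The reflection is a length-preserving involution, so $W$ is a coupling. The reflection of each point is uniform, so $\mathbb EW_{ij}=\pi_i\pi_j$. Lemma 2.1 gives $\|Y\|\le1$, which implies both bounds.

**Part 4.** Properly two-color the sampled forest by $x\in\{\pm1\}^d$. Then $x^\top\widehat Kx=2\operatorname{tr}\widehat K$ and $x^\top Kx\le1$. Hence $2\operatorname{tr}\widehat K\le C$ in every outcome. Taking expectations gives $C\ge2\operatorname{tr}K=2(1-\sum_i\pi_i^2)$. ∎

### B.5 Proof of Proposition 4.3

CAST-$\rho$ splits each terminal into $\rho$ equal copies, draws a weighted random spanning tree of the product clique on the copies, and contracts it.

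**Part 1.** Scale to $a_i=1$, so that $K=\Pi$. Each sampled edge between copies of different terminals has weight $1/(2\rho)$. The Prüfer code of the tree consists of $\rho d-2$ independent uniform symbols from $\rho d$ choices.

With probability $1-o(1)$, some symbol occurs $(1-o(1))\log d/\log\log d$ times [22], and the corresponding copy has at least that degree. At most $\rho-1$ of its edges disappear in the contraction. The claim follows from $\|Y\|\ge\max_i\widehat K_{ii}-1$.

**Part 2.** Take $\pi_1=d^{-1/2}$ and all other weights equal. Let $\widehat w_{1j}$ be the sampled weight of the edge $\{1,j\}$. Cauchy–Schwarz gives $\mathbb E\widehat w_{1j}^2\ge(\pi_1\pi_j)^2/(\rho\tau_{1j})$. By Lemma 2.1,

$$\|\mathbb EY^2\|\ge(\mathbb E\widetilde Y^2)_{11}\ge\sum_{j>1}\frac{\operatorname{Var}\widehat w_{1j}}{\pi_1\pi_j}\ge\sum_{j>1}\pi_1\pi_j\Bigl(\frac1{\rho(\pi_1+\pi_j)}-1\Bigr)\longrightarrow\frac1\rho .$$

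In CAST-$\rho$, each of the $\rho^2$ edges between copies of $i$ and $j$ has probability $\tau_{ij}/\rho$ [8, Lemma 4.1]. The union bound places it in the stated class. ∎

### B.6 Proof of Theorem 4.4

The upper bounds are trivial for $d\le2\rho$, where $Y=0$. For $\rho\le4$, the error is an average of $\rho$ independent centered errors of norm at most one, and all upper bounds follow from Theorem 4.2. Assume $\rho\ge5$ and $d>2\rho$.

**Unbiasedness.** Put $\nu_s(i)=|A_{s,i}|$, so that $\frac1N\sum_s\nu_s=\pi$. We have $Z_{\sigma(s)}=Z_s^\top$ and $Z_s\mathbf 1=\nu_s$. Thus $W$ is a coupling, and $Y^2\preceq\Pi$ by Lemma 2.1. Also $\mathbb E[Z_s\mid\sigma]=\nu_s\nu_{\sigma(s)}^\top$, and $\sigma(s)$ is uniform on all $N$ cells. Hence $\mathbb EW=\pi\pi^\top$.

**Connectivity.** The common endpoint of $A_i$ and $A_{i+1}$ is interior to a cell. It is almost surely reflected into the interior of an arc of the partner cell. As in B.4, this connects $i$ to $i+1$.

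**Edge count.** Let $m_s$ be the number of arc endpoints inside cell $s$, so that $\sum_sm_s=d$.

- The fixed cell is a fold of $m_s+1$ arcs and contributes at most $m_s$ edges.
- A matched pair $s,t$ with $m_s=0$ or $m_t=0$ contributes at most $m_s+m_t+1$ edges.
- Any other pair overlays two circles with $m_s+1$ and $m_t+1$ cut points, and contributes at most $m_s+m_t+2$ edges. There are at most $\lfloor d/2\rfloor$ such pairs.

The total is at most $d+(N-1)/2+\lfloor d/2\rfloor=\rho d-1$.

**Second moment.** Fix $x$ with $\pi^\top x=0$ and $\|x\|_\pi=1$. Define

$$f_s=\sum_i\nu_s(i)x_i,\qquad g_s=\sum_i\nu_s(i)x_i^2 .$$

Then $\sum_sf_s=0$ and $\sum_sg_s=N$.

Fix a terminal $j$ and put $U_s=(Z_sx)_j$, so that $(Wx)_j=\frac1N\sum_sU_s$. Cauchy–Schwarz gives $U_s^2\le\nu_s(j)\sum_iZ_s(j,i)x_i^2$. Therefore

$$\mathbb E[U_s^2\mid\sigma]\le\nu_s(j)^2g_{\sigma(s)},\qquad\text{and so}\qquad\mathbb EU_s^2\le\nu_s(j)^2. \tag{3}$$

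Now let $s\ne s'$. The event $\sigma(s)=s'$ has probability $1/N$. On this event, (3) and Cauchy–Schwarz give

$$\mathbb E[U_sU_{s'}\mid\sigma]\le\nu_s(j)\nu_{s'}(j)\,\frac{g_s+g_{s'}}2 .$$

Outside this event, the two angles are independent, and

$$\mathbb E[U_sU_{s'}\mid\sigma]=\nu_s(j)\nu_{s'}(j)f_{\sigma(s)}f_{\sigma(s')} .$$

The possible values $(t,t')$ of $(\sigma(s),\sigma(s'))$ are then those with $t\ne s'$, $t'\ne s$, $t\ne t'$ and $(t,t')\ne(s,s')$. Each has probability $1/(N(N-2))$. Using $\sum_tf_t=0$, the sum of $f_tf_{t'}$ over these values is

$$(-f_{s'})(-f_s)-\sum_{t\notin\{s,s'\}}f_t^2-f_sf_{s'}\le0 .$$

Consequently,

$$\mathbb E[U_sU_{s'}]\le\frac{\nu_s(j)\nu_{s'}(j)(g_s+g_{s'})}{2N}. \tag{4}$$

Combine (3) and (4), using $\nu_s(j)\le1$ and $\sum_s\nu_s(j)=N\pi_j$:

$$\frac{\mathbb E(Wx)_j^2}{\pi_j}\le\frac1N+\frac1{N^2}\sum_s\nu_s(j)g_s .$$

Summing over $j$ and applying Lemma 2.1 gives $\|\mathbb EY^2\|\le(d+1)/N$. Since $d>2\rho$,

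$$N\ge(2\rho-3)d-1\ge(2\rho-4)(d+1),$$

which proves the upper bound.

**Lower bound.** Scale to $a_i=1$, so that $K=\Pi$, each edge has weight $1/d$, and $Y=\widehat K-K$. At most $2\rho d$ ordered pairs have $\widehat w_{ij}>0$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\operatorname{tr}Y^2\ge\mathbb E\sum_{i\ne j}\widehat w_{ij}^2-\frac{d-1}d\ge\frac{\mathbb E(\operatorname{tr}\widehat K)^2}{2\rho d}-\frac{d-1}d\ge\frac{(d-1)^2}{2\rho d}-\frac{d-1}d .$$

The matrix $\mathbb EY^2$ has rank at most $d-1$, so dividing by $d-1$ bounds its norm from below. ∎

### B.7 Proof of Theorem 4.5

If the sampler returns $K$ or a FOLD tree, it is unbiased, meets the budget, and has $\|Y\|\le1$.

Otherwise, let $B^{(h)}_{s,t}=B_{s,t+h}$. This matrix is doubly stochastic, so the row and column sums of $Z$ both equal $\pi$. Thus $W$ is a coupling and $\|Y\|\le1$. Each entry of $B^{(h)}$ has mean $1/n$, so $\mathbb EW=\pi\pi^\top$. Each nonzero entry of $B$ creates at most four edges, for a total of at most $4n(r+1)\le\rho d-1$.

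Let $\pi^\top x=0$ and $\|x\|_\pi=1$, and put $f_s=\nu_s^\top x$. Then $f\perp\mathbf 1$, and $\|f\|^2\le n$ by Jensen's inequality. Permuting columns preserves the norm bound in Fact A.4, so

$$|x^\top Wx|=\frac1n\bigl|f^\top B^{(h)}f\bigr|\le\frac{2\sqrt r}{r+1}.$$

By Lemma 2.1, this bounds $\|Y\|$.

Finally, let $\rho\to\infty$. Since $d>2\rho$, the prime number theorem for the progression $1\bmod4$ gives $n=(1+o(1))d$, uniformly in $d$. It also shows that $r$ exists and satisfies $r=(1-o(1))\rho/4$. Hence $\|Y\|\le(4+o(1))/\sqrt\rho$, uniformly in $d$ and $\pi$. ∎
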